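\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{propo}{Proposition}[section]
\newtheorem{lemma}[propo]{Lemma}
\newtheorem{thm}[propo]{Theorem}

\def\eps{\epsilon}
\def\reals{{\mathbb R}}
\def\E{{\mathbb E}}
\def\<{\langle}
\def\>{\rangle}
\def\cP{{\cal P}}
\def\cF{{\cal F}}
\def\cG{{\cal G}}
\def\cS{{\cal S}}
\def\cT{{\cal T}}
\def\hM{\widehat{M}}
\def\Tr{{\rm Tr}}
\def\Fid{{\rm Fid}}
\def\av{{\rm av}}
\def\df{{\rm df}}

\begin{document}

\title{Regularization Moves the Phase Transition\\ of Matrix Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the rank $r$ matrix that minimizes the square error on a set of
noisy observed entries, plus a Frobenius penalty. Keshavan and Montanari
proposed this cost and found a phase transition for a spectral surrogate
of it, in which the penalty only rescales the estimate. We analyze the
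cost itself. For Gaussian noise, any fixed rank and an \emph{arbitrary}
set of observed entries, its minimum and the errors of its minimizers are
given in the large system limit by a deterministic variational problem.
No incoherence constraint is imposed. For a rank one sign matrix this has
three consequences. When rows are sampled at unequal rates, the
transition moves with the penalty, and exactly one value of the penalty
attains the information-theoretic threshold. For positive block sampling
rates, a vanishing penalty attains that threshold only if the sampling is
regular. When one quarter of the matrix is missing and the penalty is
small, the transition is discontinuous.
\end{abstract}

%============================================================
\section{Introduction}

Let $N=M+W$ be an $m\times n$ matrix, the sum of a signal $M$ and noise
$W$. We see the entries of $N$ in a set $E\subseteq[m]\times[n]$, and
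write $\cP_E$ for the map that sets all other entries to zero. Keshavan
and Montanari \cite{KM10} proposed to estimate $M$ by a minimizer $\hM$ of
\begin{equation}
\cF_E(L)=\frac12\|\cP_E(N-L)\|_F^2+\frac{\lambda}{2}\|L\|_F^2\,,
\qquad {\rm rank}(L)\le r\,.\label{eq:cost}
\end{equation}
Their theorem concerns the surrogate in which $\cP_E(N-L)$ is replaced by
$\cP_E(N)-L$. If entries are observed independently with probability $p$,
and the noise has variance $\sigma^2\sqrt{mn}$, the surrogate detects a
singular value $\Sigma\sqrt{mn}$ of $M$ exactly when
$\Sigma^2>\sigma^2/p$. The parameter $\lambda$ plays no role in this
transition, because it only divides a truncated singular value
decomposition by $1+\lambda$.

We ask whether the same is true of the cost (\ref{eq:cost}). Can
regularization change \emph{which signals are detected}, and does the
nature of the transition depend on $E$? The answer to both questions is
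yes. There are two difficulties. The minimizer of (\ref{eq:cost}) is not
given by a singular value decomposition. Also, $\|\cP_E(L)\|_F^2$ cannot
be replaced by its expectation over $E$, since $L$ may concentrate on a
few rows or columns.

\subsection{Variational formula and main results}

Set $\nu=\sqrt{mn}$. Throughout, $n\to\infty$ with
$m/n\to\alpha\in(0,\infty)$, while $r$ and $\sigma,\lambda>0$ are fixed.
The $W_{ij}$ are i.i.d. ${\cal N}(0,\sigma^2\nu)$. The set $E$ and the
matrix $M$ are deterministic or independent of $W$, and
$|M_{ij}|\le M_{\max}$. We write $\|\cdot\|$ for the operator norm,
$\|\cdot\|_*$ for the nuclear norm, and w.h.p. for `with probability
tending to one'. Define the gain $H(L)=\nu^{-2}\{\cF_E(0)-\cF_E(L)\}$ and
the \emph{statistics}
\[
\omega_E(L)=\frac1{\nu^2}\sum_{(i,j)\in E}M_{ij}L_{ij}\,,\qquad
q_E(L)=\frac1{\nu^2}\sum_{(i,j)\in E}L_{ij}^2\,.
\]
The same sums over all entries are denoted by $\omega(L)$ and $q(L)$.
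These four numbers determine the square error of $L$ on the observed and
on the unobserved entries.

Regard $E$ as a bipartite graph on the set $V$ of rows and columns. For a
family $U=(U_i)_{i\in V}$ of $r\times r$ matrices, let
\[
\Gamma_i(U)=\frac1\nu\sum_{j\sim i}U_j\,.
\]
A \emph{state} $\xi$ assigns to each $i\in V$ a mean $x_i\in\reals^r$ and
an $r\times r$ covariance $C_i\succeq0$. With $S_i=x_ix_i^T+C_i$, we
require $\sum_{\rm rows}S_i=\sum_{\rm columns}S_j$ and
$\Tr\,C_i\le\sqrt\nu$. The means are otherwise unrestricted. The
statistics of $\xi$ are defined by replacing $L_{ij}$ with $\<x_i,x_j\>$
in $\omega_E,\omega$, and $L_{ij}^2$ with $\Tr(S_iS_j)$ in $q_E,q$. Let
$\Fid(C,\Gamma)=\|C^{1/2}\Gamma^{1/2}\|_*$ be the matrix fidelity, and
\begin{equation}
\Phi(\xi)=\omega_E(\xi)+\sigma\Psi(\xi)-\frac12q_E(\xi)
-\frac\lambda2q(\xi)\,,\qquad
\Psi(\xi)=\frac1\nu\sum_{i\in V}\Fid\big(C_i,\Gamma_i(S)\big)\,.
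\end{equation}
Call $\nu^{-1}\sum_i\Tr\,S_i$ the \emph{mass} of $\xi$. The first two
terms of $\Phi$ are at most a constant times the mass, while
$q\ge{\rm mass}^2/(4r)$. Hence $\Phi$ attains its maximum, and nearly
maximal states have bounded mass.

\begin{thm}\label{thm:Main}
For every $r$ and every sequence of sets $E$ and matrices $M$ as above,
\[
\max_{{\rm rank}(L)\le r}H(L)-\max_\xi\Phi(\xi)\to0
\qquad\mbox{in probability.}
\]
Further, let $\eps>0$. W.h.p., for every minimizer $\hM$ of
(\ref{eq:cost}) there is a state $\xi$ with $\Phi(\xi)\ge\max\Phi-\eps$
whose four statistics are within $\eps$ of those of $\hM$.
\end{thm}

We apply this to \emph{block models}. Rows and columns are each split
into a fixed number of classes, class $a$ having size $(w_a+o(1))\nu$
with $w_a>0$. Entries in row class $a$ and column class $b$ are observed
independently with probability $P_{ab}$. In the next three theorems
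$r=1$ and $M=\Sigma\,uv^T$, where $\Sigma>0$ and $u,v$ have entries
$\pm1$. We say that $\hM$ \emph{fails} if $\omega(\hM)\to0$ in
probability, and \emph{succeeds} if $\omega(\hM)$ exceeds a positive
constant w.h.p. The benchmark is
\[
\Sigma_*^2=\sigma^2/\|B\|\,,\qquad B_{ab}=\sqrt{w_aw_b}\,P_{ab}\,.
\]
This is the information-theoretic threshold known from models with block
structured noise \cite{BR22,GKKZ}. For uniformly random signs and
$\Sigma<\Sigma_*$, no estimator is correlated with $M$ (see Section
\ref{sec:Block}).

\begin{thm}\label{thm:Rows}
Suppose there is one column class, and let the random variable
$p\in(0,1]$ be the sampling rate of a random row. Let $\zeta$ be the
unique root in $(0,1+\lambda/\max p)$ of
\[
\alpha\,\zeta^2\,\E[p^2/D^2]=1\,,\qquad D=\lambda+(1-\zeta)p\,.
\]
Then $\hM$ fails for $\Sigma<\Sigma_c(\lambda)$ and succeeds for
$\Sigma>\Sigma_c(\lambda)$, where
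\begin{equation}
\Sigma_c(\lambda)^2=\sigma^2\,\frac{\sqrt{\E[p^2/D^2]}}{\E[p^2/D]}\,.
\label{eq:threshold}
\end{equation}
As $\lambda\to0$, $\Sigma_c^2\to\sigma^2/\E p$. If $p$ is not constant,
then $\Sigma_c^2\ge\Sigma_*^2=\sigma^2/\sqrt{\E p^2}$, with equality if
and only if
\[
\lambda=\sqrt{\alpha\,\E p^2}\,.
\]
\end{thm}

The optimal $\lambda$ depends neither on $\Sigma$ nor on $\sigma$. If one
percent of the rows are fully observed and the others have rate $0.01$,
it tolerates five times the noise variance that $\lambda\to0$ does. For
constant $p$, (\ref{eq:threshold}) equals $\sigma^2/p$ for all $\lambda$,
so the effect is invisible in the model of \cite{KM10}.

The loss at small $\lambda$ is a general phenomenon. Call $P$
\emph{regular} if $\sum_bw_bP_{ab}$ does not depend on the row class $a$,
and $\sum_aw_aP_{ab}$ does not depend on the column class $b$.

\begin{thm}\label{thm:Regular}
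Suppose all $P_{ab}>0$. If $P$ is regular and $\Sigma>\Sigma_*$, then
$\hM$ succeeds for all small $\lambda$. If $P$ is not regular, there is
$\Sigma_1>\Sigma_*$ such that, for every $\Sigma<\Sigma_1$ and $\eps>0$,
and all small enough $\lambda$, $|\omega(\hM)|\le\eps$ w.h.p.
\end{thm}

The overlap of the spectral estimator in \cite{KM10} grows continuously
from zero. For the cost (\ref{eq:cost}) it can jump.

\begin{thm}\label{thm:Jump}
Let $m=n$, and let $E$ consist of all entries outside an
$\frac n2\times\frac n2$ block. There are absolute constants
$c_0,\lambda_0>0$ such that, for each $\lambda<\lambda_0$, there is
$\Sigma_c\in[\Sigma_*,1.36\,\sigma]$ with the following property. For
$\Sigma<\Sigma_c$, $\hM$ fails. For every $\Sigma>\Sigma_c$,
$\omega(\hM)\ge c_0\sigma^2$ w.h.p.
\end{thm}

Finally we compute, at any rank, how much pure noise is fitted. Let
$\df(E)=\max_\pi(\sum_{i\in V}\sqrt{\pi_i})^2$, where $\pi$ ranges over
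probability distributions on $E$ and the $\pi_i$ are its row and column
sums.

\begin{thm}\label{thm:Noise}
Let $M=0$ and
$\Delta=\{\|\cP_E(N)\|_F^2-\|\cP_E(N-\hM)\|_F^2\}/(\sigma^2\nu)$. For
every $E$, $r$ and $\eps>0$, w.h.p. $\Delta\le r\,\df(E)+\eps n$. In any
block model, w.h.p. $\Delta\ge r\,\df(E)-\eps n$ once $\lambda$ is small
enough. The limit of $\df(E)/n$ depends on $P$ only through its pattern
of zeros.
\end{thm}

All these results concern global minimizers. We do not claim that
gradient descent finds them.

\subsection{Related work}

The analysis in \cite{KM10} has been extended to optimal singular value
shrinkage \cite{Nad14} and to non-uniform sampling \cite{DLS,Leeb}. These
papers treat estimators computed from one singular value decomposition.
Closest to Theorem \ref{thm:Rows} is the work of Hong, Fessler and
Balzano \cite{HFB}, who showed that inverse variance weights are
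suboptimal in weighted PCA and found the optimal ones. In the setting of
that theorem, replacing $\|\cP_E(L)\|_F^2$ by its expectation gives a
weighted PCA, and (\ref{eq:threshold}) agrees with their formulas. What
we add in that case is that the formula governs the true minimizer. For
general $P$ there is no such reduction, even formally.

For penalized least squares, the bounds of \cite{CCFMY} hold up to
constants at lower noise levels. Bounds up to constants for deterministic
patterns are given in \cite{Foucart}, and exact errors for nuclear norm
minimization with a missing block in \cite{CS24}. Optimal estimation
under inhomogeneous noise is studied in \cite{BR22,GKKZ,DK25}. We know of
no earlier sharp analysis of (\ref{eq:cost}) for a general set $E$.

A scalar version of $\Psi$ is the ground state energy of the
multi-species spherical Sherrington--Kirkpatrick model. Huang and Sellke
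\cite[App.~B]{HS23} computed it using the bounds of Bandeira, Boedihardjo
and van Handel \cite{BBvH}, which we also use, together with Lehner's
formula \cite{Lehner}. Free energies of non-convex multi-species and
vector models were obtained recently in \cite{CM26,CHI26}. These models
have finitely many species. Here the graph is arbitrary, and one vertex
may carry a positive fraction of the norm. We also borrow weak regularity
from \cite{FK99}, and self-avoiding walk polynomials from work on
community detection, e.g. \cite{HopS}.

%============================================================
\section{Block models}\label{sec:Block}

In this section we deduce Theorems \ref{thm:Rows}--\ref{thm:Noise} from
Theorem \ref{thm:Main}. Let $A$ be the indicator matrix of $E$. W.h.p.
$\|A-\E A\|=O(\sqrt\nu)$, and every vertex of class $a$ has
$(w_bP_{ab}+o(1))\nu$ neighbors in each opposite class $b$ (we set
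$P_{ba}=P_{ab}$). We fix a sequence of sets $E$ with these properties.

Let us first recall why $\Sigma_*$ is a lower bound. By
\cite[Thm.~3.6 and Sec.~4.4]{AB18}, for uniformly random signs,
$\E\{\E[u_iv_j\,|\,\cP_E(N)]^2\}$ is at most the probability that $i$ and
$j$ are connected in bond percolation on $E$ with parameter
$\theta=(1+o(1))\Sigma^2/(\sigma^2\nu)$. The sum of these probabilities
is at most $(m+n)\sum_t(\theta\|A\|)^t$. This is $O(n)$ for
$\Sigma<\Sigma_*$, since $\|A\|/\nu\to\|B\|$.

\subsection{Reduction to finitely many variables}

Take $r=1$. Changing signs of rows and columns, we may assume that all
entries of $u,v$ equal $1$. For class variables $x_a\in\reals$,
$c_a\ge0$, put $s_a=x_a^2+c_a$ and $\Gamma_a(s)=\sum_bw_bP_{ab}s_b$.
Below, $\sum_a$ runs over all classes, and $\sum_{a,b}$ over a row class
and a column class. Let
\[
\omega_E(x)=\Sigma\sum_{a,b}w_aw_bP_{ab}x_ax_b\,,\qquad
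q_E(s)=\sum_{a,b}w_aw_bP_{ab}s_as_b\,,
\]
let $\omega(x),q(s)$ be the same sums without $P_{ab}$, and set
\[
\phi_\lambda(x,c)=\omega_E(x)+\sigma\sum_aw_a\sqrt{c_a\Gamma_a(s)}
-\tfrac12q_E(s)-\tfrac\lambda2q(s)\,.
\]
All these are unchanged when rows and columns are rescaled by reciprocal
factors, so the two sides can be balanced. States constant on classes
then give
\begin{equation}
\liminf_n\,\max\Phi\ge\max\phi_\lambda\,.\label{eq:const}
\end{equation}

By Theorem \ref{thm:Main}, it suffices to find the limit points of
$\omega(\xi)$ along sequences with $\Phi(\xi)=\max\Phi-o(1)$. Consider
any sequence of states of bounded mass, and pass to a subsequence along
which the limits below exist. The set $I=\{i:S_i>\nu^{1/4}\}$ has size
$o(\nu)$. Write $\av_a$ for the limiting average over the vertices of
class $a$ outside $I$, and define
\[
x_a=\av_a[x_i]\,,\quad s_a=\av_a[S_i]\,,\quad
h_a=\lim\frac{1}{w_a\nu}\sum_{i\in a\cap I}S_i\,,\quad
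\eta_i=\Gamma_i(S1_I)\,.
\]
Then $c_a=s_a-x_a^2\ge\av_a[C_i]$, and $\av_a[\eta_i]=\Gamma_a(h)$ by the
degree condition. By Cauchy--Schwarz, the terms $i\in I$ contribute
$o(1)$ to $\Psi$ and to $\nu^{-1}\sum_i|x_i|$. In particular
$\omega(\xi)\to\omega(x)$ and $\omega_E(\xi)\to\omega_E(x)$. Since
$\sum_{i\notin I}S_i^2=O(\nu^{5/4})$, we may replace $A$ by $\E A$
between vertices outside $I$, at a cost $o(1)$ in $\Psi$ and $q_E$.
Dropping the edges within $I$ from $q_E$, we get
\begin{equation}
\lim\Phi\le\omega_E(x)+\sum_aw_a\,\av_a\Big[
\sigma\sqrt{C_i(\Gamma_a(s)+\eta_i)}-\tfrac12S_i\eta_i\Big]
-\tfrac12q_E(s)-\tfrac\lambda2q(s+h)\,.\label{eq:split}
\end{equation}

The following observation controls the $\eta_i$. Suppose $\tau_i\ge0$,
$\av_a[\tau_i]\le\tau$ and $k,\beta\ge0$. Then, for some
$e\in[0,\Gamma_a(h)]$,
\begin{equation}
\av_a\Big[\sqrt{\tau_i(k+\beta\eta_i)}-\tfrac12\tau_i\eta_i\Big]
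\le\sqrt{\tau(k+\beta e)}-\tfrac12\tau e\,.\label{eq:dich}
\end{equation}
Indeed, for $\tau>0$ let $e$ be the smaller of
$\av_a[\tau_i\eta_i]/\tau$ and $\av_a[\eta_i]$. Use Jensen's inequality
in the first case and Cauchy--Schwarz in the second.

\subsection{The effect of regularization}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Rows}]
Let $\kappa=\sqrt\alpha$. View the row variables $x,c,s,h$ as random
variables, jointly with $p$. The column class has weight $1/\kappa$, and
we write $y,t,t'$ for its values of $x,s,h$. Setting $t=1$ and maximizing
$\phi_\lambda$ over $y\in[-1,1]$ gives
\[
\psi(x,c)=\sqrt{\Sigma^2\E[px]^2+\sigma^2\kappa^{-1}\E[p(x^2+c)]}
+\sigma\sqrt\kappa\,\E\sqrt{pc}-\tfrac12\E[(p+\lambda)(x^2+c)]\,.
\]
Thus $\liminf\max\Phi\ge\max\psi$.

We next show that mass on $I$ gives no advantage. In (\ref{eq:split}),
for each row class use $S_i\ge C_i$ and apply (\ref{eq:dich}) with
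$\tau_i=C_i$, $\tau=c_a$. Write the resulting $e$ as
$p(\tilde t-t)/\kappa$, where $\tilde t\in[t,t+t']$ depends on the class.
For the columns, note that $\omega_E=\kappa^{-1}\av[\ell x_j]$ with
$\ell=\kappa\Sigma\,\E[px]$, and
\[
\ell x_j+\sigma\sqrt{C_j(\kappa\E[ps]+\eta_j)}\le
\sqrt{S_j(\ell^2+\sigma^2\kappa\E[ps]+\sigma^2\eta_j)}\,.
\]
Apply (\ref{eq:dich}) with $\tau_j=S_j$, $\tau=t$, and write
$e=\theta\kappa\E[ph]$ with $\theta\in[0,1]$. We obtain
\begin{align*}
\lim\Phi\le{}&\sqrt{t\Sigma^2\E[px]^2
+t\sigma^2\kappa^{-1}\E[p(s+\theta h)]}
+\sigma\sqrt\kappa\,\E\sqrt{pc\tilde t}\\
&-\tfrac12\E[p(tx^2+c\tilde t+\theta th)]
-\tfrac\lambda2(t+t')\E[s+h]\,.
\end{align*}
Comparing term by term,
\begin{equation}
\lim\Phi\le\psi(x',c')\,,\qquad x'=\sqrt t\,x\,,\quad
c'=c\tilde t+\theta th\,.\label{eq:deloc}
\end{equation}
For nearly maximal states, $(x',c')$ therefore maximizes $\psi$.

The left side of the equation for $\zeta$ increases from $0$ to $\infty$,
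so $\zeta$ is well defined, and $D>0$. Bound the first term of $\psi$
using $\sqrt z\le\sigma^2/(2\kappa\zeta)+\kappa\zeta z/(2\sigma^2)$. The
resulting expression is maximized over $c$ at $c^0=\sigma^2\kappa p/D^2$.
By the equation for $\zeta$, the bound is an equality at $(0,c^0)$. Hence
\[
\psi(x,c)\le\psi(0,c^0)+\tfrac12\Big\{
\kappa\zeta\frac{\Sigma^2}{\sigma^2}\E[px]^2-\E[Dx^2]\Big\}\,,
\]
with equality up to $O(|x|^4)$ when $c=c^0$. Since
$\max_x\E[px]^2/\E[Dx^2]=\E[p^2/D]$, the form in braces is negative
definite for $\Sigma<\Sigma_c$ and takes positive values for
$\Sigma>\Sigma_c$.

In the first case $x'=0$, so $|\omega|=\Sigma|y\,\E x|\le\Sigma\E|x'|=0$.
In the second case apply (\ref{eq:deloc}) to the same states with
$\Sigma$ replaced by $0$. This gives
$\lim\Phi-\omega_E\le\psi(0,c^0)$, whence
$\omega_E\ge\max\psi-\psi(0,c^0)>0$. Moreover $x'$ does not change sign,
since otherwise $|x'|$ would give a larger value of $\psi$. As $p\le1$,
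it follows that $\omega\ge\omega_E$.

By Cauchy--Schwarz, $\E[p^2/D]^2\le\E[p^2]\,\E[p^2/D^2]$, with equality
exactly when $D$ is constant. For nonconstant $p$ this means $\zeta=1$,
that is $\lambda^2=\alpha\E p^2$. As $\lambda\to0$ we have
$\zeta\to1/(1+\kappa)$ and $D\to\kappa p/(1+\kappa)$, which gives the
stated limit.
\end{IEEEproof}

\subsection{The effect of irregular sampling}

For $q_E(s)>0$, let $\pi_{ab}=w_aw_bP_{ab}s_as_b/q_E(s)$, with marginals
$\pi_a$, and let $\mu_a=x_a/\sqrt{s_a}$. We use the convention $0/0=0$.
Then
\begin{align*}
\phi_\lambda&=\sqrt{q_E}\,J(\pi,\mu)-\tfrac12q_E-\tfrac\lambda2q\,,\\
J(\pi,\mu)&=\Sigma\sum_{a,b}\sqrt{w_aw_bP_{ab}\pi_{ab}}\;\mu_a\mu_b
+\sigma\sum_a\sqrt{w_a\pi_a(1-\mu_a^2)}\,.
\end{align*}
In particular $\sup\phi_0=\frac12(\sup J)^2$. By the matrix scaling
theorem \cite{RS89}, any distribution with the same support as $P$ has
the same marginals as $\pi$, for a suitable $s>0$.

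Put $f_a=(w_a\pi_a)^{1/4}\mu_a$, $Q_{ab}=\pi_{ab}/\sqrt{\pi_a\pi_b}$ and
$K(\pi)_{ab}=\sqrt{B_{ab}Q_{ab}}$. From $\sqrt{1-\mu^2}\le1-\mu^2/2$,
\begin{equation}
J(\pi,\mu)-J(\pi,0)\le\Sigma\sum_{a,b}K_{ab}f_af_b-\frac\sigma2|f|^2
\le\frac12\big(\Sigma\|K\|-\sigma\big)|f|^2\,.\label{eq:stab}
\end{equation}
The first inequality is strict for $f\ne0$, and its error is
$O(|\mu|^4)$. The matrix $Q$ has norm one, with singular vectors
$(\sqrt{\pi_a})$. For nonnegative unit vectors $z,z'$, Cauchy--Schwarz
gives
\begin{equation}
(z^TKz')^2\le(z^TBz')(z^TQz')\le\|B\|\,.\label{eq:CS}
\end{equation}
Thus $\Sigma_*\|K\|\le\sigma$ for every $\pi$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:Regular}]
Drop the last term of (\ref{eq:split}) and apply (\ref{eq:dich}) with
$\tau_i=C_i$ in every class. For some $k_a\ge0$,
\[
\lim\Phi\le\omega_E(x)+\sum_aw_a\Big[\sigma\sqrt{c_a\Gamma_a(s)+k_a}
-\tfrac12k_a\Big]-\tfrac12q_E(s)\,.
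\]
At an arbitrarily small cost we may assume all $c_a>0$. In each row class
replace $(c_a,k_a)$ by $(c_a+k_a/\Gamma_a(s),0)$. This preserves the row
square roots and $q_E+\sum_aw_ak_a$, and does not decrease the column
square roots. Then do the same for the columns. We get
$\lim\Phi\le\sup_c\phi_0(x,c)$, with $x$ unchanged.

Since $P>0$, the superlevel sets of $\phi_0$ are compact after balancing,
and $\max\phi_\lambda\to\max\phi_0$. Together with (\ref{eq:const}), this
shows that every limit point of the overlap, as $n\to\infty$ and then
$\lambda\to0$, equals $\omega(x)$ for a maximizer of $\phi_0$.

The function $J(\pi,0)$ is largest exactly when $\pi_a\propto w_a$ on
each side, and this is attainable by matrix scaling. For
$\Sigma\le\Sigma_*$, (\ref{eq:stab}) shows that all maximizers of
$\phi_0$ have such marginals and $x=0$. Suppose that one of them has
$\Sigma_*\|K\|=\sigma$. Equality in (\ref{eq:CS}) and the
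Perron--Frobenius theorem force $B$ and $Q$ to have the same top singular
vectors, namely $(\sqrt{w_a})$. This says that $P$ is regular. So for
irregular $P$ all maximizers at $\Sigma_*$ have $\Sigma_*\|K\|<\sigma$.
By compactness, maximizers at slightly larger $\Sigma$ still have
$\Sigma\|K\|<\sigma$, and hence $x=0$.

For regular $P$, constant $s$ maximizes $J(\pi,0)$ and gives $Q=B/\|B\|$,
so $\Sigma_*\|K\|=\sigma$. For $\Sigma>\Sigma_*$, a small $f$ along the
top singular vectors of $K$ increases $J$. All maximizers therefore have
$\omega_E>0$. They also have all $x_ax_b\ge0$, since otherwise $|x|$
would do better. Hence $\omega\ge\omega_E>0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Jump}]
Here all $w_a=1/2$, $P_{22}=0$, and the other three $P_{ab}$ equal $1$.
Since $A=\E A$, averaging $x_i$ and $S_i$ over each class preserves the
statistics, and by concavity does not decrease $\Psi$. So it suffices to
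study maximizers of $\phi_\lambda$. They have two properties.

First, $x_ax_b\ge0$ on observed blocks, as above. Second, if $x_a\ne0$
then $x_b\neq0$ for some adjacent class $b$. Otherwise we could increase
$\phi_\lambda$ by moving $x_a^2$ into $c_a$ if $\Gamma_a(s)>0$, or by
setting $s_a=0$ if $\Gamma_a(s)=0$. Thus $\omega_E=0$ implies $x=0$. The
four classes form a path whose ends span the missing block. If both ends
have nonzero means, then all four means are nonzero and have the same
sign. Thus $\omega\ge\omega_E$.

The function $\phi^*(\Sigma)=\max\phi_\lambda$ is even and convex, and at
any maximizer $\omega_E/\Sigma$ is a subgradient. Let $\Sigma_c$ be the
largest $\Sigma$ with $\phi^*(\Sigma)=\phi^*(0)$. For $\Sigma<\Sigma_c$
we get $\omega_E=0$, so $\hM$ fails. By (\ref{eq:stab}),
$\Sigma_c\ge\Sigma_*$.

Among distributions on the three blocks, $J(\pi,0)\le2\sigma$, with
equality only at $\pi^*$ given by $\pi^*_{12}=\pi^*_{21}=1/2$. In
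particular $\phi^*(0)\le2\sigma^2$. Constant $s$ and $\mu_a=1/\sqrt3$ give
\[
J=\frac{\Sigma}{2\sqrt3}+\frac23(1+\sqrt2)\,\sigma\,,
\]
which exceeds $2.002\,\sigma$ at $\Sigma=1.36\,\sigma$. Hence
$\Sigma_c\le1.36\,\sigma$ for small $\lambda$.

On the other hand $\|K(\pi^*)\|=1/\sqrt2$, so $1.4\,\|K\|<1$ on an open
neighborhood ${\cal U}$ of $\pi^*$. Outside ${\cal U}$ we have
$\frac12J(\pi,0)^2\le(2-3c_0)\sigma^2$, for an absolute $c_0>0$. Taking
$s\propto(\delta,1)$ on both sides gives $\pi\to\pi^*$ as $\delta\to0$.
Hence $\phi^*(0)\ge(2-c_0)\sigma^2$ for small $\lambda$.

Now let $\Sigma\in(\Sigma_c,1.4\,\sigma]$. A maximizer cannot have
$\pi\in{\cal U}$, because (\ref{eq:stab}) would give
$\phi^*(\Sigma)\le\phi^*(0)$. Therefore
\[
(2-c_0)\sigma^2\le\phi^*(\Sigma)\le\omega_E+\tfrac12J(\pi,0)^2
\le\omega_E+(2-3c_0)\sigma^2\,,
\]
and $\omega\ge\omega_E\ge2c_0\sigma^2$. Monotonicity of subgradients
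extends this to all larger $\Sigma$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:Noise}]
We have $\sigma^2\Delta/\nu=2H(\hM)+\lambda q(\hM)$. By Theorem
\ref{thm:Main}, this is close to $2\sigma\Psi-q_E$ for some state. Use
$\Fid(C,\Gamma)\le\sqrt{r\Tr(C\Gamma)}$ and take
$\pi_{ij}\propto\Tr(S_iS_j)$ on $E$. This gives
$\Psi^2\le r\,\df(E)\,q_E/\nu$, and the upper bound follows.

In a block model, the states $x_i=0$, $C_i=s_aI_r$ have value
$r\phi_\lambda(0,s)+o(1)$. By matrix scaling,
$\sup_s\phi_0(0,s)=\sigma^2d/2$, where $d$ is the maximum of
$(\sum_a\sqrt{w_a\pi_a})^2$ over all distributions on the support of $P$.
Thus $\Delta\ge r\nu d-\eps n$ w.h.p. for small $\lambda$. Cauchy--Schwarz
within classes gives $\df(E)\le\nu d+o(n)$, which proves the lower bound.
Comparing with the upper bound shows that $\df(E)/\nu\to d$.
\end{IEEEproof}

%============================================================
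\section{Proof of Theorem \ref{thm:Main}}\label{sec:Proof}

The proof has three parts: $(i)$ an operator inequality for the noise,
valid with exponentially high probability; $(ii)$ a map from matrices to
states, which uses few enough instances of this inequality to allow a
union bound; $(iii)$ a construction of matrices from states.

Write $W_{ij}=\sigma\nu g_{ij}$, so that $g_{ij}\sim{\cal N}(0,1/\nu)$,
and set $g_{ji}=g_{ij}$. Represent $L$ as $L_{ij}=\<X_i,X_j\>$ with
$X\in(\reals^r)^V$. Then
\[
H(L)=\omega_E(L)+\sigma\cG(X)-\tfrac12q_E(L)-\tfrac\lambda2q(L)\,,\qquad
\cG(X)=\frac1\nu\sum_{(i,j)\in E}g_{ij}\<X_i,X_j\>\,.
\]
Call $X$ \emph{balanced} if
$\sum_{\rm rows}X_iX_i^T=\sum_{\rm columns}X_jX_j^T$. The singular value
decomposition gives a balanced representation with $|X|^2=2\|L\|_*$.

We use two facts about the fidelity of positive semidefinite matrices:
\begin{align}
2\,\Fid(C,\Gamma)&=\inf_{Z\succ0}\Tr(CZ^{-1}+\Gamma Z)\,,\label{eq:F1}\\
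|\Fid(C,\Gamma)-\Fid(C,\Gamma')|&\le
\sqrt{r\,\Tr(C)\,\|\Gamma-\Gamma'\|}\,.\label{eq:F2}
\end{align}
The first is Alberti's formula \cite{Alberti}. The second follows from
$\|\Gamma^{1/2}-\Gamma'^{1/2}\|\le\|\Gamma-\Gamma'\|^{1/2}$.

\subsection{An operator inequality for the noise}

Let $G$ be the symmetric operator on $(\reals^r)^V$ with blocks
$g_{ij}I_r$ for $i\sim j$ and zero blocks elsewhere. Thus
$2\nu\cG(X)=\<X,GX\>$. Put $\cS(Z)=\E[GZG]$.

\begin{lemma}\label{lemma:Op}
There is $c>0$ such that, for every $\eps>0$, all large $n$, and every
deterministic operator $Z\succ0$,
\[
G\preceq Z^{-1}+\cS(Z)+\eps\,{\rm Id}
\]
with probability at least $1-e^{-c\eps^2\nu}$. Also
$\|\cS(\Pi)\|\le2r\,{\rm rank}(\Pi)/\nu$ for every orthogonal projection
$\Pi$.
\end{lemma}

\begin{IEEEproof}
Corollary 2.2 and Lemma 2.4 of \cite{BBvH} give the following. Let $G$ be
a centered symmetric Gaussian $d\times d$ matrix, let $v^2$ be the norm
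of the covariance matrix of its entries, and let $G_0$ be deterministic
and symmetric. Then, with probability at least $1-e^{-t^2}$,
\[
\|G_0+G\|\le\max_\pm\inf_{Z'\succ0}
\lambda_{\max}\big(Z'^{-1}\pm G_0+\cS(Z')\big)
+O\big(v^{1/2}\|\E G^2\|^{1/4}(\log d)^{3/4}+vt\big)\,,
\]
with a universal constant. In our case $v^2\le2r/\nu$ and
$\|\E G^2\|=O(1)$. Take $G_0=b\,{\rm Id}-Z^{-1}-\cS(Z)$ with $b$ large.
The choice $Z'=Z$ bounds the first term by $b$, and the first claim
follows. For unit vectors $z,z'$ we have
$\<z',\cS(zz^T)z'\>=\E\<z',Gz\>^2\le v^2$, which gives the second.
\end{IEEEproof}

Taking $Z={\rm Id}$ gives $\cG(X)\le O(|X|^2/\nu)$ for all $X$, w.h.p.
Hence $H(L)\le O(\sqrt{q(L)})-\lambda q(L)/2$. Since $H(\hM)\ge0$, there
is a constant $R$ such that w.h.p. every minimizer has a balanced
representation with $|X|^2\le R\nu$.

\subsection{From matrices to states}

\begin{propo}\label{propo:Upper}
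Fix $R$ and $\eps\in(0,1)$. W.h.p., for every balanced $X$ with
$|X|^2\le R\nu$ there is a state $\xi$ whose statistics are within
$O(\eps)$ of those of $L$, and such that
$\cG(X)\le\Psi(\xi)+O(\sqrt\eps)$. The implied constants depend only on
$R,r,\alpha,M_{\max}$.
\end{propo}

\begin{IEEEproof}
We will choose $\eta\le\eps^2$ below. Let $\delta=\eps\eta^2$ and
$U_i=X_iX_i^T$.

\emph{The partition.} There is a deterministic partition of the rows and
of the columns, into a number of parts bounded in terms of $\delta$, such
that each of $A$, $M$, $\cP_E(M)$ is within $\delta\nu$ in operator norm
of a matrix constant on products of parts. Indeed, a matrix with bounded
entries has $O(\delta^{-2})$ singular values above $\delta\nu/2$. The
corresponding singular vectors have entries $O(1/(\delta\sqrt\nu))$, and
it suffices to round these to a fine grid.

Let $I=\{i:|X_i|^2>R/\eta\}$, so that $|I|\le\eta\nu$. For each possible
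$I$, fix a minimal $\eps\sqrt\nu$-net of the ball of radius $\sqrt{R\nu}$
in $(\reals^r)^I$. Let $\tilde X$ be the net point closest to the
restriction of $X$ to $I$, extended by zero, and
$\tilde U_i=\tilde X_i\tilde X_i^T$. Then
$\|\Gamma_i(U1_I)-\Gamma_i(\tilde U)\|=O(\eps)$ for all $i$. Refine the
partition according to the value of $\Gamma_i(\tilde U)$, rounded to
precision $\eps$. Finally make each vertex of $I$ a singleton. We call the
resulting sets \emph{cells}.

The number of cells outside $I$ is bounded independently of $n$, and
$\Gamma_i(U1_I)$ varies by $O(\eps)$ on each cell. The cells depend on
$X$ only through $(I,\tilde X)$, which takes at most
\begin{equation}
\exp\big\{O\big(\nu\eta\log(2/(\eta\eps))\big)\big\}\label{eq:count}
\end{equation}
values.

\emph{The state.} Let $x_i$ and $S_i$ be the averages of $X$ and $U$ over
the cell of $i$, and $C_i=S_i-x_ix_i^T$. Then $C_i=0$ on $I$ and
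$\Tr\,C_i\le R/\eta$ elsewhere. For large $n$ this is a state, and it has
the same $q$ as $L$. Since $X-x$ sums to zero on each part, $\omega$ and
$\omega_E$ change by $O(\delta)$.

The family $U-S$ vanishes on $I$, sums to zero on each cell, and has
entries $O(1/\eta)$. Hence $\Gamma_i(U-S)$ is $O(\delta/\eta)$ in root
mean square over $i$. Now
\[
q_E(L)-q_E(\xi)=\frac1{2\nu}\sum_{i\in V}
\Tr\big[(U_i+S_i)\Gamma_i(U-S)\big]\,.
\]
The terms $i\notin I$ add up to $O(\delta/\eta^2)=O(\eps)$. The terms
$i\in I$ add up to $\nu^{-1}\sum_j\Tr[(U_j-S_j)\Gamma_j(U1_I)]$. This is
$O(\eps)$ as well, because $\Gamma_j(U1_I)$ is constant up to $O(\eps)$
on cells and $\sum_j\|U_j-S_j\|_*\le2R\nu$.

Let $\bar\Gamma_i$ be the average of $\Gamma(U)$ over the cell of $i$.
The family $\Gamma(U1_{V\setminus I})$ is within $O(\delta/\eta)$, in
root mean square, of a family constant on parts. With the bounds above,
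this shows that $\bar\Gamma_i-\Gamma_i(S)$ is $O(\eps)$ in root mean
square. By (\ref{eq:F2}) and Cauchy--Schwarz,
\begin{equation}
\frac1\nu\sum_i\Fid(C_i,\bar\Gamma_i)\le\Psi(\xi)+O(\sqrt\eps)\,.
\label{eq:bar}
\end{equation}

\emph{The noise.} By (\ref{eq:F1}) and compactness, there is a finite set
${\cal Z}$ of positive definite matrices that attains the infimum in
(\ref{eq:F1}) within $\eps$ whenever $\Tr\,C\le R/\eta$ and
$\Tr\,\Gamma\le R$. For each cell outside $I$ choose such a
$Z_i\in{\cal Z}$ for the pair $(C_i,\bar\Gamma_i)$. On $I$ set $Z_i=I_r$.
Let $Z_0$ be the block diagonal operator with these blocks, let $\Pi$ be
the projection onto vectors constant on cells, and put
\[
Z=Z_0+\eps^{-1}\Pi\,.
\]
The number of possible operators $Z$ is at most (\ref{eq:count}) times a
factor independent of $n$. Choose $\eta$ so small that
(\ref{eq:count}) is at most $e^{c\eps^2\nu/2}$. Then w.h.p. the inequality
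of Lemma \ref{lemma:Op} holds for all of them.

Note that $\Pi X=x$. Write
$\<X,Z^{-1}X\>=\sup_z\{2\<z,X\>-\<z,Zz\>\}$ and split $X=(X-x)+x$. This
gives
\[
\<X,Z^{-1}X\>\le\<X-x,Z_0^{-1}(X-x)\>+\eps|x|^2
=\sum_i\Tr(C_iZ_i^{-1})+O(\eps\nu)\,.
\]
Further, $\<X,\cS(Z_0)X\>=\sum_i\Tr(Z_i\Gamma_i(U))
=\sum_i\Tr(Z_i\bar\Gamma_i)$, and the terms $i\in I$ contribute
$O(\eta\nu)$. Finally $\eps^{-1}\|\cS(\Pi)\|=O(\eta/\eps)=O(\eps)$ for
large $n$. Altogether
$\cG(X)\le\nu^{-1}\sum_i\Fid(C_i,\bar\Gamma_i)+O(\eps)$, and
(\ref{eq:bar}) completes the proof.
\end{IEEEproof}

\subsection{From states to matrices}

Fix an integer $T\ge1$, deterministic $r\times r$ matrices $Z_i$ of
bounded norm (not necessarily symmetric), and deterministic vectors $y_i$
with $\sum_i|y_i|^2=O(\nu)$. For a walk $\gamma=(i_0,\dots,i_t)$ in the
graph $E$, of length $|\gamma|=t\ge0$, let $g_\gamma$ be the product of
$g$ over its edges, and $y_\gamma=Z_{i_0}\cdots Z_{i_{t-1}}y_{i_t}$. Define
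\begin{equation}
X_i=\sum_\gamma g_\gamma y_\gamma\,,\label{eq:walks}
\end{equation}
summing over self-avoiding walks from $i$ of length at most $T$. Let
$\cT(U)_i=Z_i\Gamma_i(U)Z_i^T$, $Y_i=y_iy_i^T$ and
$U^{(k)}=\sum_{t=0}^k\cT^t(Y)$. We define $\omega_E(y)$, $q_E(U)$ and
$q(U)$ by the same formulas as for states.

\begin{lemma}\label{lemma:Walks}
For $L_{ij}=\<X_i,X_j\>$, up to errors $O(1/\nu)$,
\begin{gather*}
\E\,\omega_E(L)=\omega_E(y)\,,\qquad \E\,q_E(L)=q_E(U^{(T)})\,,\qquad
\E\,q(L)=q(U^{(T)})\,,\\
\E\,\cG(X)=\frac1\nu\sum_i\Tr\big[Z_i\Gamma_i(U^{(T-1)})\big]\,.
\end{gather*}
\end{lemma}

\begin{IEEEproof}
Only $O(\nu^{t-1})$ walks of length $t$ with a given last vertex repeat a
vertex. Hence $\sum\nu^{-|\gamma|}|y_{\rm end(\gamma)}|^2=O(1)$, where the
sum is over all such walks of length at most $T$. We use this twice to
pass from self-avoiding walks to all walks.

Self-avoiding walks from $i$ are determined by their edge sets, so
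$\E X_iX_i^T=\sum_\gamma\nu^{-|\gamma|}y_\gamma y_\gamma^T$. The same sum
over all walks is $U^{(T)}_i$. Thus
\begin{equation}
\sum_i\|\E X_iX_i^T-U_i^{(T)}\|=O(1)\,.\label{eq:second}
\end{equation}
Now let $\gamma,\gamma'$ start from a row $i$ and a column $j$. If
$\E[g_\gamma g_{\gamma'}]\neq0$, both walks are trivial or each is the
reverse of the other. So $\E L_{ij}=\<y_i,y_j\>+O(|y_i||y_j|/\nu)$, which
gives the claim for $\omega_E$. If $\E[g_{ij}g_\gamma g_{\gamma'}]\ne0$,
one walk consists of the edge $ij$ followed by the other. Writing
$\gamma^-$ for $\gamma$ without its first vertex,
\[
\E\,\cG(X)=\frac1\nu\sum_{1\le|\gamma|\le T}
\nu^{-|\gamma|}\<Z_{i_0}y_{\gamma^-},y_{\gamma^-}\>\,.
\]
Extending this sum to all walks gives the claim for $\cG$.

Let $b_i=1+|y_i|^2$. By (\ref{eq:second}), it remains to show that
\[
\E L_{ij}^2-\Tr(\E X_iX_i^T\,\E X_jX_j^T)=
\sum{\rm Cov}(g_{\gamma_1}g_{\gamma_2},g_{\gamma_3}g_{\gamma_4})
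\<y_{\gamma_1},y_{\gamma_3}\>\<y_{\gamma_2},y_{\gamma_4}\>
\]
is $O(b_ib_j/\nu)$. Here $\gamma_1,\gamma_2$ start from $i$, and
$\gamma_3,\gamma_4$ from $j$. In a nonzero term the two pairs share an
edge, and every edge is used an even number of times. If the total length
is $2\ell$, the covariance is $O(\nu^{-\ell})$. The union of the walks is
connected and has at most $\ell$ edges. It therefore has at most $\ell-1$
\emph{free} vertices, meaning vertices other than $i,j$. By parity of
degrees, each vertex is the last vertex of an even number of the walks.
There are boundedly many patterns of coincidences among the vertices, and
for each pattern we sum over the free vertices.

Suppose the walks end at two distinct vertices $k,k'$. The inner products
are then $O(|y_k|^2|y_{k'}|^2)$. Each free vertex contributes a factor
$O(\nu)$, whether or not it is one of $k,k'$. The total is
$O(b_ib_j/\nu)$.

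Suppose all four walks end at $k$. Then $k$ is free, since otherwise one
pair would be trivial. If the union is a tree, then $\gamma_1=\gamma_2$
and $\gamma_3=\gamma_4$, so a shared edge is used four times and there
are at most $\ell-1$ edges. If it is not a tree, it has at most $\ell$
vertices. In both cases at most $\ell-2$ vertices are free. Since
$\sum_k|y_k|^4=O(\nu^2)$, the total is
$O(\nu^{-\ell}\nu^{\ell-3}\nu^2)=O(1/\nu)$.
\end{IEEEproof}

\begin{propo}\label{propo:Lower}
$\E\max_{{\rm rank}(L)\le r}H(L)\ge\max_\xi\Phi(\xi)-o(1)$.
\end{propo}

\begin{IEEEproof}
Let $\xi$ maximize $\Phi$, write $\Gamma_i=\Gamma_i(S)$, and fix
$\delta\in(0,1)$. The mass of $\xi$ is bounded, and so are the
$\Gamma_i$. Choose orthogonal matrices $O_i$ with
$\Fid(C_i,\Gamma_i)=\Tr(C_i^{1/2}O_i\Gamma_i^{1/2})$. Set
\[
Z_i=(1-\delta)\,C_i^{1/2}O_i(\Gamma_i+\delta I_r)^{-1/2}
\]
if $\Tr\,C_i\le1/\delta$, and $Z_i=0$ otherwise. Then
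$\|Z_i\|\le1/\delta$ and $\cT(S)_i\preceq(1-\delta)C_i$. We have
$\|\Gamma_i^{1/2}-(\Gamma_i+\delta I_r)^{-1/2}\Gamma_i\|\le\sqrt\delta$,
and $\Fid(C_i,\Gamma_i)=O(\sqrt\delta\,\Tr\,C_i)$ when
$\Tr\,C_i>1/\delta$. Therefore
\begin{equation}
\frac1\nu\sum_i\Tr(Z_i\Gamma_i)\ge\Psi(\xi)-O(\sqrt\delta)\,.
\label{eq:Zgain}
\end{equation}
Put $S^0=S-\cT(S)$ and choose $T$ with $(1-\delta)^T\le\delta^2$. The map
$\cT$ is linear and preserves the semidefinite order. So for
$k\in\{T-1,T\}$,
\begin{equation}
0\preceq S-\sum_{t=0}^k\cT^t(S^0)=\cT^{k+1}(S)\preceq\delta^2S\,.
\label{eq:telescope}
\end{equation}

We now choose $y$ so that $Y$ imitates $S^0$. Consider the seminorm
\[
[U]=\max_i\|\Gamma_i(U)\|+\Big\|\frac1\nu\sum_{\rm rows}U_i\Big\|
+\Big\|\frac1\nu\sum_{\rm columns}U_j\Big\|\,.
\]
It satisfies $[\cT(U)]=O(\delta^{-2}[U])$. On positive semidefinite
families it controls the mass, and $q_E,q$ are Lipschitz with respect to
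it when the mass is bounded.

Draw independent $y_i\sim{\cal N}(x_i,C_i-\cT(S)_i)$, so that $\E Y=S^0$.
The matrices appearing in $[Y-S^0]$ have $O(\nu)$ entries in total. Each
is a centered Gaussian polynomial of degree two, with variance
$O(\nu^{-2}\sum_j\Tr\,C_j\,\Tr\,S_j)=O(\nu^{-1/2})$. This is where we use
$\Tr\,C_j\le\sqrt\nu$. By hypercontractivity its sixth moment is
$O(\nu^{-3/2})$, so $[Y-S^0]\to0$ in probability. Also $\omega_E(y)$ has
mean $\omega_E(\xi)$ and variance $O(1/\nu)$. We can thus fix a
deterministic $y$ with $[Y-S^0]=o(1)$ and
$\omega_E(y)=\omega_E(\xi)+o(1)$. In particular $\sum_i|y_i|^2=O(\nu)$.

By (\ref{eq:telescope}), $[U^{(k)}-S]=O(\delta^2)+o(1)$ for
$k\in\{T-1,T\}$. Lemma \ref{lemma:Walks}, (\ref{eq:Zgain}) and
$\|Z_i\|\le1/\delta$ show that the matrix built from (\ref{eq:walks})
satisfies $\E H(L)\ge\Phi(\xi)-O(\sqrt\delta)-o(1)$. Let $\delta\to0$.
\end{IEEEproof}

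\begin{IEEEproof}[Proof of Theorem \ref{thm:Main}]
Optimizing over the scale of $L$ gives
\[
\sqrt{2\max H}=\max\big\{\omega_E(L)+\sigma\cG(X):\;
{\rm rank}(L)\le r,\ q_E(L)+\lambda q(L)=1\big\}\,.
\]
This is a $\sigma/\sqrt\nu$-Lipschitz function of the standard Gaussians
$\sqrt\nu\,g_{ij}$, and it is bounded w.h.p. By Gaussian concentration,
$\max H-\E\max H\to0$ in probability. Proposition \ref{propo:Lower} then
gives $H(\hM)\ge\max\Phi-\eps$ w.h.p.

Apply Proposition \ref{propo:Upper} to a balanced representation of
$\hM$. It yields a state $\xi$ whose statistics are within $O(\eps)$ of
those of $\hM$, and
\[
\max\Phi-\eps\le H(\hM)\le\Phi(\xi)+O(\sqrt\eps)
\le\max\Phi+O(\sqrt\eps)\,.
\]
Since $\eps$ is arbitrary, both assertions follow.
\end{IEEEproof}

%============================================================
\end{document}
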